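# On the failure of the De Dominicis–Young sum over TAP states in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

The De Dominicis–Young identity equates, to exponential accuracy, the partition function of a mean-field spin glass with the sum of the Boltzmann weights of its Thouless–Anderson–Palmer (TAP) states. Cavagna, Giardina, Parisi and Mézard argued from supersymmetry that it requires no hypothesis on the number of states. We prove that it fails in some mixed spherical models in their paramagnetic phase, even if the sum is restricted to local minima that satisfy Plefka's condition and have extensive barriers. Among paramagnetic spherical models in zero field at inverse temperature at most $\beta$, the largest error per spin in the logarithm of the partition function is $\frac12\log\log\beta+O(1)$. In the same class, the identity holds for the TAP solutions whose surrounding band is replica symmetric.

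## I. INTRODUCTION

The Thouless–Anderson–Palmer (TAP) method [1] describes a spin glass through the local minima $m^\alpha$ of a free energy $F_{TAP}$. To recover thermodynamics from these states, De Dominicis and Young [2] (DDY) add their Boltzmann weights. Their rule is that for large $N$

$$
\frac1N\log Z=\frac1N\log\sum_\alpha e^{-\beta F_{TAP}(m^\alpha)}+o(1). \tag{1}
$$

DDY derived (1) for the Sherrington–Kirkpatrick (SK) model, assuming that the states which dominate the sum have zero complexity, that is, are not exponentially many.

Cavagna, Giardina, Parisi and Mézard [3] (CGPM) observed that the relations used by DDY are Ward identities of the Becchi–Rouet–Stora–Tyutin (BRST) supersymmetry, and concluded that this assumption can be dropped. Their explicit calculations concern the SK model, but the symmetry does not depend on the form of $F_{TAP}$. They point to the spherical $p$-spin model, whose dominant states have positive complexity between the static and dynamical transitions. We ask how far (1) extends in the phase above the static transition.

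It was later found that the BRST symmetry can be broken in the count of TAP solutions, both in the SK model [4,5] and in spherical mixtures [6]. This does not by itself contradict (1), because the most numerous states need not carry much weight. For the pure spherical model the TAP calculation agrees with the statics [7,8]. Ben Arous and Jagannath [9] proved the corresponding decomposition of the free energy for $p\ge4$, in an interval above the static transition. For general mixtures, Subag [10] and Chen, Panchenko and Subag [11] represent the free energy by the extremum of a generalized TAP functional, and Boursier [12] studies the supersymmetric complexity of that functional for Ising spins. We know of no earlier example in which the lowest TAP state has the correct free energy while the stable minima together violate (1).

We construct such an example. It is a spherical model in zero field with two interaction terms, above its static transition. The minima responsible for the violation satisfy Plefka's condition [13] strictly and lie in separate wells of extensive depth. At inverse temperature at most $\beta$, with $\beta$ large, their total weight is at least

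$$
Z\exp N\left(\tfrac12\log\log\beta-C\right), \tag{2}
$$

where $C$ is an absolute constant. Up to the value of $C$, no paramagnetic spherical model in zero field does worse. We also prove that in all these models (1) is restored by a stronger selection of states, and that the sum then concentrates on the saddle point predicted by the supersymmetry.

Section II fixes the notation and lists the known results that we use. Section III contains the counterexample and Section IV the matching upper bound. Section V proves the corrected identity, and Section VI discusses the scope of the results.

## II. THE TAP SUM IN SPHERICAL MODELS

### A. General definitions

Let $J_{i_1\dots i_k}$ be independent standard Gaussian variables, and put

$$
X_k(m)=N^{-1/2}\sum J_{i_1\dots i_k}m_{i_1}\cdots m_{i_k},\qquad X=\sum_{k\ge2}\alpha_kX_k,\qquad \xi(t)=\sum_{k\ge2}\alpha_k^2t^k .
$$

Here $\alpha_k\ge0$ and $\xi$ is a nonzero polynomial. The covariance is $\mathbb E X(m)X(m')=\xi(m\cdot m')/N$. The partition function is $Z=\int e^{NX(\sigma)}d\sigma$, with $d\sigma$ the uniform probability measure on the unit sphere of $\mathbb R^N$. The temperature is absorbed in $\xi$: for a Hamiltonian of variance $N$, the inverse temperature is $\sqrt{\xi(1)}$.

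The Boltzmann weight of a magnetization $m$, with $q=|m|^2<1$, is $e^{N\Phi(m)}$, where [7,10]

$$
\Phi(m)=X(m)+V(q),\qquad V(q)=\tfrac12\log(1-q)+\tfrac12\left[\xi(1)-\xi(q)-(1-q)\xi'(q)\right]. \tag{3}
$$

TAP solutions are the critical points of $\Phi$, and minima of $F_{TAP}$ are local maxima of $\Phi$. We shall use

$$
a(q)=\frac{(1-q)\xi'(q)}{q},\qquad b(q)=(1-q)^2\xi''(q),\qquad \psi(q)=\xi(q)+q+\log(1-q).
$$

The TAP equations read

$$
\nabla X(m)=\mu m,\qquad \mu=-2V'(q)=\frac{1+b}{1-q}. \tag{4}
$$

Plefka's condition is $b(q)\le1$, or equivalently $\psi''(q)\le0$. A *stable minimum* is a solution with $\nabla^2\Phi$ negative definite and $b(q)<1$. We write $Z_{st}$ for the total weight of the stable minima.

A model is *paramagnetic* if $\psi<0$ on $(0,1)$ and $\psi''(0)<0$. This is the region above the static transition. We abbreviate "with probability tending to one as $N\to\infty$" to w.h.p. The model is always fixed before $N\to\infty$.

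### B. Known results

Besides Gaussian concentration and the Sudakov–Fernique inequality, we use four facts. In the first two, $\nu$ is a polynomial of degree at least two with nonnegative coefficients and $\nu(0)=0$. It may have a linear term.

**(F1)** [14,15] In the spherical model with covariance $\nu/N$, $N^{-1}\log Z$ converges in probability. For every $t\in[0,1)$ the limit is at most

$$
\tfrac12\left[\nu(1)-\nu(t)+\frac{t}{1-t}+\log(1-t)\right].
$$

For paramagnetic $\xi$ the limit is $\xi(1)/2=\Phi(0)$.

**(F2)** [16, Theorem 1.1] If $\nu''(1)<\nu'(1)$, the maximum of that field on the sphere converges in probability to $\sqrt{\nu'(1)}$.

**(F3)** [17,18] Let $\Omega(x)$ be the average of $\log|x-t|$ over the semicircle law on $[-2,2]$, so that $\Omega(z+1/z)=z^2/2-\log z$ for $0<z\le1$. For $p\ge3$ and $E\ge2$, the mean number of critical points of $X_p$ on the sphere with value at least $E$ is $e^{N\Theta_p(E)+o(N)}$, where

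$$
\Theta_p(E)=\tfrac12+\tfrac12\log(p-1)-\tfrac12E^2+\Omega\left(E\sqrt{p/(p-1)}\right).
$$

If $\Theta_p(E)>0$, the ratio of this number to its mean tends to one in probability. The function $\Theta_p$ is strictly decreasing, and

$$
1-\tfrac12E^2\le\Theta_p(E)-\tfrac12\log(p-1)\le-\tfrac18E^2. \tag{5}
$$

In particular $X_p\le2\sqrt{\log p}$ on the sphere w.h.p.

**(F4)** Except with exponentially small probability, $X$ and its first three derivatives are bounded in operator norm on the unit ball by a constant independent of $N$ (see [19]).

We also use the Kac–Rice formula [20, Chapter 6]. Since $\nabla X(m)$ is a nondegenerate Gaussian vector for $m\ne0$, almost surely every nonzero TAP solution has a nonsingular Hessian [20, Proposition 6.5].

### C. The determinant

Let $G$ be a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. Let $e_i$ be the eigenvalues of $\rho G-\mu$, and set $D_\delta=\prod_i(e_i^2+\delta^2)^{1/2}$. Uniformly for $(\mu,\rho)$ in compact subsets of $(0,\infty)^2$,

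$$
\frac1{2N}\log\mathbb E D_\delta^2\le\log\rho+\Omega(\mu/\rho)+o(1), \tag{6}
$$

where the error vanishes as $N\to\infty$ and then $\delta\to0$.

Indeed, $\log D_\delta^2$ is a Lipschitz function of the underlying standard Gaussians, with constant $\sqrt2\rho/\delta$. Hence $\log\mathbb ED_\delta^2\le\mathbb E\log D_\delta^2+\rho^2/\delta^2$. The semicircle law gives the limit in $N$, and Dini's theorem the uniform limit in $\delta$.

## III. THE COUNTEREXAMPLE

In this Section we prove the lower bound (2).

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every sufficiently large $\beta$ there is a paramagnetic model $\xi(t)=\alpha_p^2t^p+\alpha_s^2t^s$, with $\xi(1)\le\beta^2$, such that w.h.p.*

$$
\frac1N\log\frac{Z_{st}}Z\ge\frac12\log\log\beta-C,\qquad\text{while}\qquad\max_{|m|<1}\Phi(m)=\frac{\xi(1)}2 .
$$

*The bound is already reached by stable minima lying in pairwise disjoint compact wells. On the boundary of each well, $\Phi$ is below its value at the corresponding minimum by at least a positive constant independent of $N$.*

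The idea is as follows. In the pure $p$-spin model, the ray through a maximum of $X_p$ can carry a TAP solution that obeys Plefka's condition but is unstable in the radial direction. Such saddles can have a very large total weight. A second term of much higher degree varies rapidly along the ray. Where it is negative, it forms a wall just beyond the saddle and creates a minimum of almost the same weight.

### A. The model

Set $\eta=10^{-4}$. Let $\lambda\ge289$ be an odd integer, which will be fixed as an absolute constant in Section III D. Given $\beta\ge e^{\lambda/2}$, put $y=(2/\lambda)\log\beta\ge1$. For an odd integer $p$, sufficiently large in terms of $\beta$, define

$$
s=\lambda p,\qquad q_0=e^{-y/p},\qquad \xi(t)=\frac1{y^2}\left[\frac14\left(\frac t{q_0}\right)^p+\frac{\eta^2}{\lambda^2}\left(\frac t{q_0}\right)^s\right]. \tag{7}
$$

Then $\xi(1)\le e^{\lambda y}=\beta^2$ for every $p$, so $\xi(t)\le\beta^2t^p$ on $[0,1]$. On the other hand,

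$$
-t-\log(1-t)\ge t^p\sum_{k=2}^p\frac1k .
$$

The model is therefore paramagnetic for large $p$.

By (F3), w.h.p. $X(m)\le4\beta\sqrt{\log s}\;q^{p/2}$ throughout the ball. Also

$$
V(q)-V(0)\le\tfrac12\log(1-q)\le-\tfrac12q^{p/2}\log(p/2).
$$

For large $p$ the second bound dominates the first. Thus $\max\Phi=\Phi(0)=\xi(1)/2$.

### B. The maxima of the first term

For a unit vector $x$ and $w\perp x$, expand

$$
X_p(x+w)=\sum_{k=0}^p\binom pk^{1/2}Y_k(w),
$$

with $Y_k$ homogeneous of degree $k$. For fixed $x$ the $Y_k$ are independent, with covariances $(w\cdot w')^k/N$. Moreover $Y_0=X_p(x)$, and $x$ is critical on the sphere exactly when $Y_1=0$.

Call a critical point $x$ *good* if

$$
E:=X_p(x)\in[E_1,E_2]:=\left[\frac52+\frac\eta{10},\ \frac52+\frac{2\eta}{15}\right],\qquad \max_{|w|=1}Y_k(w)\le1.1\sqrt k\quad(2\le k\le p). \tag{8}
$$

For unit vectors we have

$$
2\left[1-(w\cdot w')^k\right]\le k|w-w'|^2. \tag{9}
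$$

Sudakov–Fernique therefore gives $\mathbb E\max Y_k\le\sqrt k$. At fixed $x$, the second condition in (8) fails with probability at most $pe^{-N/100}$, independently of $Y_0$ and $Y_1$.

Given $Y_0=E$, the spherical Hessian is $\sqrt{p(p-1)}\,G-pE$. By Kac–Rice, the mean number of critical points with value in $[E_1,E_2]$ that are not good is

$$
e^{o(N)}\left(\frac ep\right)^{N/2}\int_{E_1}^{E_2}e^{-NE^2/2}\,\mathbb E\left[\left|\det\left(\sqrt{p(p-1)}\,G-pE\right)\right|\mathbf 1_{\text{not good}}\right]dE .
$$

By Cauchy–Schwarz and (6), this is at most $\exp N[\Theta_p(E_1)-1/200+o(1)]$. By (F3), the window contains $\exp N[\Theta_p(E_1)+o(1)]$ critical points w.h.p. Using (5), we conclude that w.h.p.

$$
\#\{\text{good points}\}\ge\exp N\left(\tfrac12\log p-2.4\right). \tag{10}
$$

Let $x$ be good. Write $x'=(x+w)/\sqrt{1+|w|^2}$ and $\tau=\sqrt p\,|w|$. For $\tau\le1/12$,

$$
X_p(x')\le\left(1+\frac{\tau^2}p\right)^{-p/2}\left[E+1.1\sum_{k\ge2}\frac{\tau^k}{\sqrt{(k-1)!}}\right]\le\frac{E+1.2\,\tau^2}{1+\tau^2/2}\le E-\frac{\tau^2}{25}. \tag{11}
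$$

Two distinct good points cannot be this close, since each would then be higher than the other. As $s$ is odd, they satisfy

$$
(x\cdot x')^s\le\left(1+\frac1{144p}\right)^{-s/2}\le\frac1{1+\lambda/288}\le\frac12 . \tag{12}
$$

Let $K(x)$ be the smaller cap defined by $|w|\le1/(10\sqrt s)$. Its rim is $\tau^2=1/(100\lambda)$. By the same separation, the caps $K(x)$ of distinct good points are disjoint.

### C. Selection by the second term

Condition on $X_p$, which is independent of $X_s$. Divide the good points into groups of size $\lceil e^N\rceil$, discarding the remainder. In any one group the following statements hold with probability $1-o(1)$, uniformly in the group.

1. *Some point has $X_s(x)\le-0.8$.* By (12), the differences of the $X_s(x)$ have variance at least $1/N$. Comparison with independent variables of variance $1/(2N)$ gives $\mathbb E\max(-X_s)\ge1-o(1)$, and this maximum concentrates.

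2. *Every point has $X_s(x)\ge-2$.* Each point fails with probability at most $e^{-2N}$.

3. *Every point has $\max_{K(x)}X_s\le X_s(x)+0.3$.* On $K(x)$ we have $|x'-x|\le1/(10\sqrt s)$. By (9), the process $X_s(x')-X_s(x)$ has variance at most $0.01/N$ and expected maximum at most $0.1$. Each point fails with probability at most $e^{-2N}$.

By Markov's inequality, w.h.p. all three statements hold in at least half of the groups. With (10), we obtain at least $\exp N(\frac12\log p-\frac72)$ good points such that

$$
X_s(x)\ge-2,\qquad X_s\le-\tfrac12\ \text{ on }K(x). \tag{13}
$$

### D. The wells

Fix one of these points. Its well is the set

$$
U(x)=\left\{m=\sqrt q\,x':\ x'\in K(x),\ q=q_0e^{2v/s},\ -8\le v\le0\right\}.
$$

On $U(x)$ define $\Psi=\lambda y[\Phi(m)-V(q_0)]-\lambda E/2$, and let $\gamma=E/2-5/4$. By (8), $\gamma\in[\eta/20,\eta/15]$. From (7),

$$
\Psi=\frac\lambda2e^{v/\lambda}\left[X_p(x')-E\right]+\eta e^vX_s(x')+\gamma v+R(v), \tag{14}
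$$

where

$$
R(v)=\frac{\lambda E}2\left(e^{v/\lambda}-1-\frac v\lambda\right)+\lambda y\left[V(q)-V(q_0)\right]+\frac54v .
$$

To estimate $R$, note from (4) that

$$
\lambda y\frac{dV}{dv}=-\frac{yq}{p(1-q)}\,(1+b).
$$

As $p\to\infty$, uniformly for $v\in[-8,0]$,

$$
\frac{p(1-q)}{yq}\to1-\frac{2v}{\lambda y},\qquad b\to\left(1-\frac{2v}{\lambda y}\right)^2\left(\frac{e^{2v/\lambda}}4+\eta^2e^{2v}\right).
$$

The limit of $R(v)$ is therefore $\frac12\eta^2(1-e^{2v})+O(1/\lambda)$. The implied constant is absolute, since $y\ge1$ and $E\le3$. We now fix $\lambda$, independently of $y$, so that for all large $p$

$$
|R(v)|\le\eta/100,\qquad b\le1/2\qquad(-8\le v\le0).
$$

At the interior point $x'=x$, $v=-4$, equations (13) and (14) give

$$
\Psi\ge-4\gamma-2e^{-4}\eta-\frac\eta{100}\ge-4\gamma-\frac\eta{20}\ge-\frac\eta3. \tag{15}
$$

The first three terms of (14) are nonpositive throughout the well. On each part of the boundary we keep one of them:

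$$
\begin{aligned}
v=0:&\qquad\Psi\le-\eta/2+\eta/100,\\
v=-8:&\qquad\Psi\le-8\gamma+\eta/100,\\
x'\in\partial K(x):&\qquad\Psi\le-e^{-8/\lambda}/5000+\eta/100\le-\eta .
\end{aligned}
$$

The last line uses (11). Each bound is below $-4\gamma-\eta/20$ by at least $\eta/10$.

Hence $\Phi$ attains its maximum over $U(x)$ at an interior point $m$, and exceeds its boundary values there by at least $\eta/(10\lambda y)$. This point is almost surely nondegenerate and has $b\le1/2$, so it is a stable minimum. By (15) it satisfies $\Phi(m)\ge V(q_0)$.

### E. The total weight

As $p\to\infty$,

$$
\xi(q_0)+(1-q_0)\xi'(q_0)\to\frac{1/4+\eta^2/\lambda^2}{y^2}+\frac{1/4+\eta^2/\lambda}{y}<0.51 .
$$

For large $p$ we thus have $V(q_0)\ge\frac12\xi(1)+\frac12\log(y/p)-\frac13$. The wells are disjoint, and there are at least $\exp N(\frac12\log p-\frac72)$ of them. When we multiply the number by the weight, the terms in $\log p$ cancel. By (F1), w.h.p.

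$$
\frac1N\log\frac{Z_{st}}Z\ge\frac12\log y-4=\frac12\log\log\beta-\frac12\log\frac\lambda2-4 .
$$

This proves Theorem 1. ∎

## IV. THE LARGEST POSSIBLE EXCESS

We now show that the growth rate in Theorem 1 is optimal.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\beta\ge3$ and every paramagnetic $\xi$ with $\xi(1)\le\beta^2$, w.h.p.*

$$
\frac1N\log\frac{Z_{st}}Z\le\frac12\log\log\beta+C .
$$

*The same bound holds for the total weight of all TAP solutions with $b(q)\le1$, whatever their index.*

### A. The annealed calculation

We first dispose of the endpoints in $q$. The largest eigenvalue of $\nabla^2\Phi(0)$ converges to $-(1-\sqrt{b(0)})^2<0$. By (F4), w.h.p. $\Phi$ is strictly concave on a ball of fixed radius. The origin is then the only solution in that ball, and it is a stable minimum. Equation (4) and (F4) also keep solutions away from $q=1$. Hence there is a compact interval $I_0\subset(0,1)$ which w.h.p. contains $|m|^2$ for every nonzero solution.

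Put $c=b+(1-q)a$, so that $\xi'+q\xi''=qc/(1-q)^2$. Define

$$
2W(q)=a-1-\log a-\frac{(1-a)^2}{c}=a-1-\log a-\frac{\psi'(q)^2}{q(\xi'+q\xi'')}. \tag{16}
$$

We claim that for every compact $I\subset(0,1)$ on which $b\le1$,

$$
\limsup_{N\to\infty}\frac1N\log\mathbb E\sum_{\nabla\Phi(m)=0,\ |m|^2\in I}e^{N\Phi(m)}\le\frac{\xi(1)}2+\max_IW . \tag{17}
$$

Apply the Kac–Rice formula. The weight $e^{NX(m)}$ has mean $e^{N\xi(q)/2}$, and tilting by it adds to $X$ the function $m'\mapsto\xi(m\cdot m')$. After the tilt, $\nabla X(m)$ has mean $\xi'm$ and covariance $(\xi'\,\mathrm{Id}+\xi''mm^T)/N$. Its density at $\mu m$, multiplied by the area of the sphere $|m|^2=q$, is

$$
\exp\frac N2\left[1+\log\frac q{\xi'}-\frac{q(\mu-\xi')^2}{\xi'+q\xi''}+o(1)\right].
$$

The block of $\nabla^2\Phi$ orthogonal to $m$ is $A=\sqrt{\xi''}\,G-\mu$. It is independent of the gradient and unaffected by the tilt. Let $d$ be the radial diagonal entry and $g$ the rest of the radial column. Then

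$$
|\det\nabla^2\Phi|=\left|d\det A-g^T\mathrm{adj}(A)\,g\right|\le\left(|d|+|g|^2/\delta\right)D_\delta .
$$

Given $\nabla X=\mu m$, the vector $g$ is centered, $d$ has bounded mean, and all these entries are Gaussian with variance $O(1/N)$. By Cauchy–Schwarz and (6), the conditional mean of the absolute determinant is at most

$$
\exp N\left[\frac b2-\log(1-q)+o(1)\right].
$$

Here we used $\mu/\sqrt{\xi''}=\sqrt b+1/\sqrt b$ and $b\le1$.

Multiplying these two factors by $e^{N[V+\xi(q)/2]}$ gives the exponent

$$
\frac{\xi(1)}2+\frac12\left[1+b-aq-\log a-\frac{(1+b-aq)^2}c\right].
$$

Since $1+b-aq=c+1-a$, this equals $\xi(1)/2+W(q)$. All errors are uniform on $I$, so (17) follows.

### B. The bound in terms of the temperature

Fix $q$ with $b\le1$. Let $r=q\xi''/\xi'\ge1$ and $\theta=(1-q)(1+r)$. Then

$$
c=a\theta=b(1+1/r)\le2 .
$$

Because $\log\xi'(u)$ is convex in $\log u$,

$$
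\xi'(u)\ge\xi'(q)(u/q)^r\qquad(u>0). \tag{18}
$$

Integrating from $q$ to $1$ gives

$$
\beta^2\ge\frac a\theta\left(q^{1-r}-q^2\right)\ge\frac a\theta\left(e^{\theta-2}-1\right). \tag{19}
$$

If $a\ge1$, then $a-1-\log a\le(a-1)^2/2$, so $W\le0$. If $\frac12\le a\le1$, then $2W\le\log2$. If $a<\frac12$, then

$$
2W\le\log\frac\theta c-\frac1{4c}\le\log(8\theta)-\frac1{8c}. \tag{20}
$$

This is bounded by a constant when $\theta\le3$. When $\theta>3$ and $W>0$, it forces $1/(8c)<\log(8\theta)\le2\theta$, and so $a>1/(16\theta^2)$. Equation (19) then yields

$$
\beta^2\ge\frac{e^{\theta-2}-1}{16\,\theta^3}.
$$

Hence $\theta\le C'\log\beta$ with $C'$ absolute, and (20) gives $2W\le\log\log\beta+\log(8C')$.

Theorem 2 now follows from (17), Markov's inequality and (F1). The origin contributes only $e^{N\xi(1)/2}$. ∎

## V. CONNECTION WITH THE STATICS

### A. The tangent condition

Plefka's condition is a local concavity condition on $\psi$ at $q$. We strengthen it by asking that the graph of $\psi$ stay below its tangent all the way to $1$:

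$$
h_q(u):=\psi(u)-\psi(q)-\psi'(q)(u-q)\le0\qquad(q\le u<1). \tag{21}
$$

This condition has a known meaning [10]. On the band of configurations with $(\sigma-m)\cdot m=0$, the Hamiltonian without its constant and linear parts is a spherical model with mixture

$$
\xi_q(t)=\xi(q+(1-q)t)-\xi(q)-(1-q)\xi'(q)t .
$$

With $u=q+(1-q)t$ one has $h_q(u)=\xi_q(t)+t+\log(1-t)$. So (21) says that the band model is replica symmetric, in which case the Onsager term in (3) is its exact free energy. We show that this condition on each state also controls the sum.

**Theorem 3.** *Let $\xi$ be paramagnetic.*

*(i) The total weight of the TAP solutions satisfying (21) is $Ze^{o(N)}$ in probability. For every $\epsilon>0$, those with $|\psi'(q)|\ge\epsilon$ carry an exponentially small fraction of it w.h.p.*

*(ii) Suppose that $\psi'$ has a zero in $(0,1)$, and that its largest zero $q_*$ satisfies $\psi''(q_*)<0$. Put $\Sigma_*=-\psi(q_*)/2>0$ and $\phi_*=\xi(1)/2-\Sigma_*$. Let $M_\epsilon$ be the set of stable minima with*

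$$
\left||m|^2-q_*\right|\le\epsilon,\qquad|\Phi(m)-\phi_*|\le\epsilon .
$$

*For all small $\epsilon>0$ these minima satisfy (21), and w.h.p. $\left|N^{-1}\log|M_\epsilon|-\Sigma_*\right|\le2\epsilon$.*

A zero of $\psi'$ in $(0,1)$ first appears at the dynamical transition. For a given Hamiltonian, the condition $\psi''(q_*)<0$ excludes only finitely many temperatures, which correspond to critical values of a rational function. Part (ii) shows that at the remaining temperatures between the two transitions the identity does not rely on the solution $m=0$. It is also carried by states of positive complexity $\Sigma_*$.

### B. The upper bound and the role of the supersymmetry

Fix $q\in(0,1)$ satisfying (21), which implies $b\le1$. On $[q,1)$ define

$$
\ell(u)=\frac u{1-u}+\psi'(q).
$$

This function increases from $\ell(q)=\xi'(q)>0$, and $h_q'=\xi'-\ell$.

The function $B(u)=(1-u)\ell(u)/u$ equals $a$ at $u=q$ and tends to $1$ as $u\to1$. The derivative of $B-1-\log B$ is $-\psi'(q)^2/(u^2\ell)$. Therefore

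$$
a-1-\log a=\psi'(q)^2\int_q^1\frac{du}{u^2\ell(u)} .
$$

For the other term in (16), inequality (18) gives

$$
\frac1{q\,[\xi'(q)+q\xi''(q)]}=\int_q^\infty\frac{du}{u^2\,\xi'(q)(u/q)^r}\ge\int_q^1\frac{du}{u^2\xi'(u)}+\kappa,\qquad\kappa=\int_1^\infty\frac{du}{u^2\xi'(u)}>0 .
$$

By convexity, $1/\ell-1/\xi'\le(\xi'-\ell)/\ell^2$. With $\omega=(u\ell)^{-2}$ we obtain

$$
2W(q)\le\psi'(q)^2\left[\int_q^1\omega\,h_q'\,du-\kappa\right].
$$

The product $\omega h_q$ vanishes at both ends, so the integral equals $-\int_q^1\omega'h_q\,du$. This is nonpositive, because $\omega$ decreases and $h_q\le0$. Hence

$$
W(q)\le-\frac\kappa2\,\psi'(q)^2 . \tag{22}
$$

The points of $I_0$ satisfying (21) form a compact set. Equations (17) and (22), with Markov's inequality, give both upper bounds in part (i). The origin satisfies (21) and has weight $e^{N\xi(1)/2}$. With (F1), this proves part (i).

The equation $\psi'(q)=0$, or $a=1$, is the saddle point equation of the one-step replica calculation at breaking point one. It is the point that the BRST correspondence of CGPM predicts for the DDY weight. Inequality (22) shows that under (21) no other value of $q$ can dominate. The minima of Theorem 1 have $a\approx1/(4y)$ and lie far from this point.

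### C. The dominant states

We prove part (ii) by planting a configuration, in the manner of Franz and Parisi [21]. Planting was used rigorously for shattering in [22] and for locating TAP solutions in [23].

We have $\psi''(q_*)<0$, $\psi'<0$ on $(q_*,1)$, and $\psi\to-\infty$ at $1$. It follows that (21) and $b<1$ hold for all $q$ near $q_*$. Part (i) then gives $|M_\epsilon|\le e^{N(\Sigma_*+2\epsilon)}$ w.h.p. We take $\epsilon<q_*/4$ so small that also $\psi\le\psi(q_*)$ on $[q_*-4\epsilon,1)$.

Call a unit vector $\sigma$ *regular* if some $m\in M_\epsilon$ has $m\cdot\sigma\ge q_*-\epsilon$, and if

$$
\int_{\sigma\cdot\sigma'\ge q_*-4\epsilon}e^{NX(\sigma')}d\sigma'\le e^{N(\phi_*+\epsilon)} . \tag{23}
$$

Let $\mathbb P_\sigma$ be the law of the disorder tilted by $e^{NX(\sigma)}$. Under it, $X(m)=\widetilde X(m)+\xi(m\cdot\sigma)$, where $\widetilde X$ has the original law. We show that $\sigma$ is regular except with exponentially small $\mathbb P_\sigma$-probability.

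Consider the slice $m\cdot\sigma=u$, $|m|^2=q$. Up to the term $\widetilde X(u\sigma)$, of variance $O(1/N)$, the field $\widetilde X$ on this slice is a spherical model with mixture

$$
\nu(t)=\xi\left(u^2+(q-u^2)t\right)-\xi(u^2).
$$

At $u=q=q_*$ we have $\nu''(1)/\nu'(1)=b<1$. By (F2), near this point the maximum of $\Phi$ on the slice converges to

$$
\phi(u,q)=\xi(u)+\sqrt{(q-u^2)\xi'(q)}+V(q).
$$

By concentration, (F4) and a finite net, the convergence is locally uniform, and any fixed deviation has exponentially small probability.

Using $\xi'(q_*)=q_*/(1-q_*)$, one finds $\phi(q_*,q_*)=\phi_*$ and $\nabla\phi(q_*,q_*)=0$. In the second derivatives the terms in $\xi'''$ cancel, leaving

$$
\nabla^2\phi(q_*,q_*)=-\frac{1-b}{(1-q_*)^2}\begin{pmatrix}1&-\frac12\\[2pt]-\frac12&\frac12+\frac{1-b}{4q_*}\end{pmatrix},\qquad b=b(q_*).
$$

This matrix is negative definite. Maximize $\Phi$ over the union of the slices in a small closed disk around $(q_*,q_*)$. Except with exponentially small probability, the maximum is attained in the interior and is within $\epsilon$ of $\phi_*$. The maximizer is the required element of $M_\epsilon$.

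For (23), take the slice with $q=1$ and apply (F1) with $t=u/(1+u)$. Including the volume of the slice and the planted term, its exponent is at most

$$
\tfrac12\log(1-u^2)+\xi(u)+\tfrac12\left[\xi(1)-\xi(u)+u-\log(1+u)\right]=\tfrac12\left[\xi(1)+\psi(u)\right]\le\phi_* .
$$

A sufficiently small neighborhood of $u=1$ is negligible by its volume and (F4). On the remaining interval, concentration and a finite net give (23), again except with exponentially small probability.

We return to the original law through the identity

$$
\mathbb E\int e^{NX(\sigma)}\mathbf 1_{\sigma\text{ not regular}}\,d\sigma=e^{N\xi(1)/2}\,\mathbb P_\sigma(\sigma\text{ not regular}).
$$

By (F1) and Markov's inequality, w.h.p. the regular points have Gibbs mass at least $1/2$. Partition them into measurable sets $A_m$, $m\in M_\epsilon$, with $m\cdot\sigma\ge q_*-\epsilon$ on $A_m$.

The Gibbs measure conditioned on $A_m$ has a barycenter of squared norm at least $(q_*-\epsilon)^2/(q_*+\epsilon)\ge q_*-3\epsilon$. Two independent samples from it therefore have overlap at least $q_*-4\epsilon$ with probability at least $\epsilon$. By (23), the Gibbs mass of $A_m$ is at most $e^{N(\phi_*+\epsilon)}/(\epsilon Z)$. Consequently, w.h.p.

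$$
|M_\epsilon|\ge\tfrac12\,\epsilon\, Z\,e^{-N(\phi_*+\epsilon)}\ge e^{N(\Sigma_*-2\epsilon)} .
$$

This completes the proof of Theorem 3. ∎

### D. The pure model

Let $\xi(t)=\alpha_p^2t^p$. Along the ray through a unit vector $x$,

$$
2(1-q)\frac{d\Phi}{dq}=\sqrt{\frac p{p-1}}\,X_p(x)\,z-1-z^2,\qquad z=\sqrt{b(q)} .
$$

At a nonzero solution this gives $2(1-q)\,d^2\Phi/dq^2=(1/z-z)\,z'(q)$. A stable minimum therefore has $z'(q)<0$. Since $z$ is log-concave in $q$, we get $b<1$ on all of $[q,1)$, and (21) follows.

The origin is a stable minimum w.h.p., so Theorem 3(i) gives $Z_{st}=Ze^{o(N)}$ in every pure paramagnetic model. The two terms in Theorem 1 are thus the fewest possible.

## VI. CONCLUSIONS

The DDY identity does not hold for the stable TAP minima of a general mean-field model. In paramagnetic spherical models in zero field, the worst error per spin at inverse temperature at most $\beta$ is $\frac12\log\log\beta+O(1)$. In our example no state has weight above $Ze^{o(N)}$, so no subexponential family of states could produce the excess. It comes from the positive complexity that DDY excluded and CGPM allowed.

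Positive complexity alone does not invalidate the identity. In the same class of models it holds once the band of each state is required to be replica symmetric, and the dominant overlap is then the one predicted by the supersymmetry. In the pure model this requirement follows from local stability, which is why that model gives no sign of the problem.

We have not optimized the constants, and the degrees in our example are very large. Our theorems concern sums with positive weights in spherical models above the static transition. They make no statement about the SK model, or about the signed sum obtained by dropping the modulus of the determinant.

## References

[1] Thouless D J, Anderson P W and Palmer R G 1977 *Phil. Mag.* **35** 593.

[2] De Dominicis C and Young A P 1983 *J. Phys. A* **16** 2063.

[3] Cavagna A, Giardina I, Parisi G and Mézard M 2003 *J. Phys. A* **36** 1175 (cond-mat/0210665).

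[4] Aspelmeier T, Bray A J and Moore M A 2004 *Phys. Rev. Lett.* **92** 087203.

[5] Parisi G and Rizzo T 2004 *J. Phys. A* **37** 7979.

[6] Annibale A, Gualdi G and Cavagna A 2004 *J. Phys. A* **37** 11311.

[7] Kurchan J, Parisi G and Virasoro M A 1993 *J. Phys. I France* **3** 1819.

[8] Crisanti A and Sommers H-J 1995 *J. Phys. I France* **5** 805.

[9] Ben Arous G and Jagannath A, *Shattering versus metastability in spin glasses*, arXiv:2104.08299.

[10] Subag E, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576.

[11] Chen W-K, Panchenko D and Subag E, *The generalized TAP free energy*, arXiv:1812.05066.

[12] Boursier J 2026 *Preprints* arXiv:2604.20660 and arXiv:2607.29330.

[13] Plefka T 1982 *J. Phys. A* **15** 1971.

[14] Talagrand M 2006 *Probab. Theory Relat. Fields* **134** 339.

[15] Chen W-K 2013 *Electron. J. Probab.* **18** no. 94.

[16] Belius D, Černý J, Nakajima S and Schmidt M, *Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field*, arXiv:2104.06345.

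[17] Auffinger A, Ben Arous G and Černý J 2013 *Comm. Pure Appl. Math.* **66** 165.

[18] Subag E 2017 *Ann. Probab.* **45** 3385.

[19] Ben Arous G, Subag E and Zeitouni O 2020 *Comm. Pure Appl. Math.* **73** 1732.

[20] Azaïs J-M and Wschebor M 2009 *Level Sets and Extrema of Random Processes and Fields* (Wiley, Hoboken).

[21] Franz S and Parisi G 1995 *J. Phys. I France* **5** 1401.

[22] El Alaoui A, Montanari A and Sellke M, *Shattering in pure spherical spin glasses*, arXiv:2307.04659.

[23] Huang B, Montanari A and Pham H T, *Sampling from spherical spin glasses in total variation via algorithmic stochastic localization*, arXiv:2404.15651.
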